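# Caching Contents with Lazy Exogenous Popularity: A Uniform Performance Bound for the Whittle Index Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache stores $M$ out of $K$ contents whose popularities are independent Markov chains, unaffected by caching. Missing a content is costly, and fetching one costs at most $d$. This is a restless bandit problem with switching costs. We assume that each chain is lazy: it stays in its current state with probability at least $\eta$. We prove that, from every initial state, the normalized $\beta$-discounted cost of the Whittle index policy exceeds the optimum by at most
$$c_\eta\, d\,\big[M^{5/6}(\ln K)^{1/6}+M^{2/3}K^{1/3}(1-\beta)^{1/6}\big].$$
The chains may all be different. The constant depends only on $\eta$, and no global attractor or mixing condition is assumed. For finite chains, this proves Whittle's asymptotic optimality conjecture for the class, with the policy obtained as $\beta\uparrow1$. Under an additional exit time bound, the average cost gap of that policy is $O(d\sqrt{M\ln K})$, and the order $\sqrt M$ cannot be improved. Laziness cannot be replaced by irreducibility and aperiodicity: the gap can then be linear in $M$.

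## 1 Introduction

A base station with a small cache has to follow the changing popularity of a large catalogue, and it pays for every content that it fetches. The optimal policy depends on the popularities and caching statuses of all the contents together, so dynamic programming is impractical.

Pavamana and Singh [1] model this problem as a restless multi-armed bandit (RMAB) with switching costs and propose the Whittle index policy. They show that the indices exist for arbitrary Markov popularity, provided that caching does not affect it. Their evidence for near optimality is numerical, with three contents, and they leave performance bounds as future work.

Existence of the indices gives no such bound. Whittle [2] conjectured that his policy is asymptotically optimal in large systems, but this is false in general [3]. The general positive results assume that the mean field dynamics have a global attractor. Switching costs make this assumption doubtful. A content has a higher index inside the cache than outside, so the cache has memory and can oscillate.

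We bound the loss of the Whittle index policy when popularities are independent, unaffected by caching, and lazy.

1. Theorem 1 gives the bound in the abstract and an average cost counterpart. The bounds do not involve the missing costs, the numbers of states or the mixing times. The chains may be reducible or transient. The leading term depends on the catalogue size only logarithmically.
2. Theorem 2 improves the leading average cost term to $d\tau^2\sqrt{M\ln K}$, where $\tau$ bounds an exit time of the individual chains. Theorem 3 shows that order $\sqrt M$ is attained.
3. Theorem 4 shows that without laziness the conjecture fails, even for irreducible aperiodic chains with at most four states.

The proof of Theorem 1 does not show convergence to an equilibrium, and there may be none. We show that the loss in a slot is at most about $d$ times the *one-step change* in the distribution of cached contents. We then show that this change is small by comparing the cache with itself at other times.

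We do not treat popularity that depends on the caching action, which [1] also considers.

### 1.1 Related Work

**Content Caching.** Our model is that of [1, Section 5], with content dependent caching costs allowed. The indexability in Lemma 1 is due to [1]. Koley and Singh [4] derive Whittle indices for a model of content freshness and observe near optimal performance numerically.

**Restless Multi-armed Bandit Problems.** Asymptotic optimality under a global attractor assumption is proved in [3,5], with exponential rates in [6]; see [7] for a survey. Hong et al. [8] avoid the assumption by using other policies. Zhang, Hong and Wang [9] extend that approach to fully heterogeneous arms and obtain a total gap $O(\sqrt K)$ under a mixing time assumption. For discounted costs, near optimal policies other than Whittle's are given in [10,11], and [11] shows that Whittle's can perform poorly.

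With switching costs, no index policy is optimal in general, even for classical bandits [12]. Asawa and Teneketzis [13] introduced a pair of indices for that case, and Le Ny et al. [14] give a relaxation for restless arms. Guha et al. [15] obtain a 2-approximation for their monotone bandits with switching costs, using a different index. We know of no earlier bound for Whittle's own policy in the present model that is $o(M)$ and needs no attractor assumption.

Several of our tools have precedents. The charge in Section 3.3 is a two-sided version of the prevailing charge of Weber [16] and of the representation of Bank and El Karoui [17]. The link between order preservation, conservation of mass and $\ell^1$ nonexpansiveness is due to Crandall and Tartar [18]. Lemma 6 strengthens nonexpansiveness to an inequality of the type satisfied by firmly nonexpansive maps [19]. Random walks are used to bound one-step changes of averaged iterations in [20]. Lemma 5 is a selection bias estimate in the spirit of [21].

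*Organisation.* Section 2 describes the model. Section 3 introduces the policy and a lower bound on the cost. Section 4 gives the performance bounds, Section 5 the counterexample, and Section 6 concludes. All proofs are in the appendices.

## 2 System Model and Caching Problem

### 2.1 System Model

Time is slotted. There are $K$ contents of equal size, and the cache holds at most $M$ of them, where $1\le M<K$. We write $a_i(t)=1$ if Content $i$ is cached in slot $t$, and $a_i(t)=0$ otherwise.

**Content Popularity.** The popularities $r_i(t)$, $t\ge0$, are independent Markov chains on countable sets. Their transition matrices $P_i$ do not depend on the caching actions. Each state has finitely many successors.

**Assumption 1.** There is $\eta\in(0,1/2]$ such that $P_i(r,r)\ge\eta$ for all $i$ and $r$.

The birth–death chain of [1] satisfies this when $p+q\le1-\eta$.

**Costs.** If Content $i$ is not cached in slot $t$, an expected missing cost $C_i(r_i(t))\ge0$ is incurred. Fetching it costs $d_i\in[0,d]$, where $d>0$. The cost of slot $t$ is
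$$c_t=\sum_i\Big[(1-a_i(t))\,C_i(r_i(t))+d_i\,(a_i(t)-a_i(t-1))^+\Big].$$
The discount factor is $\beta\in(0,1)$. The functions $C_i$ are arbitrary, subject to $\mathbb E\sum_t\beta^tC_i(r_i(t))<\infty$ from every state.

### 2.2 Optimal Caching Problem

Fix any initial state $(a(-1),r(0))$. A policy $\pi$ chooses $a(t)$, with $\sum_ia_i(t)\le M$, using the history up to and including $r(t)$. Let
$$V^\pi=\mathbb E^\pi\sum_{t\ge0}\beta^tc_t,\qquad V^*=\inf_\pi V^\pi .$$
The average cost gap of $\pi$ is
$$\mathrm{Gap}(\pi)=\sup_{\pi'}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\big(\mathbb E^\pi c_t-\mathbb E^{\pi'}c_t\big).$$

We write $A\lesssim B$ if $A\le c_\eta B$ for a constant depending only on $\eta$. For signed measures, $\|\cdot\|$ is the $\ell^1$ norm, $\langle f,\mu\rangle=\sum_xf(x)\mu(x)$, and inequalities are pointwise.

## 3 Whittle Index Policy

### 3.1 Single Content Caching Problem

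Consider Content $i$ alone, with a penalty $\lambda\in\mathbb R$ for each slot in the cache. Let $V_{i,\lambda}(a,r)$ be the optimal cost when the previous status is $a$ and the popularity is $r$. Put
$$D_i^\lambda(r)=V_{i,\lambda}(0,r)-V_{i,\lambda}(1,r),\qquad \Gamma_i^\lambda=C_i-\lambda+\beta P_iD_i^\lambda .$$

**Lemma 1.** We have $D_i^\lambda=\min\{d_i,(\Gamma_i^\lambda)^+\}$, and $D_i^\lambda(r)$ is continuous and non-increasing in $\lambda$. The equation $\Gamma_i^\lambda(r)=d_i(1-a)$ has a unique root $\lambda=w_i(a,r)$. Not caching is optimal in state $(a,r)$ exactly when $\lambda\ge w_i(a,r)$. Moreover, $0\le w_i(1,r)-w_i(0,r)\le d_i$.

*Proof.* See Appendix A.

Thus $w_i$ is the Whittle index. We call $B_i(r)=[w_i(0,r),w_i(1,r)]$ the *band* at $r$.

### 3.2 Whittle Index Policy for the RMAB

The *priority* of Content $i$ in slot $t$ is the pair $(w_i(a_i(t-1),r_i(t)),\,i)$. Pairs are ordered lexicographically by $\prec$. Among the $M$ contents of highest priority, the Whittle index policy $W_\beta$ caches those with positive index.

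If all the chains are finite, there are finitely many deterministic stationary policies. Hence some policy equals $W_\beta$ along a sequence $\beta\uparrow1$. Any such policy is a *limiting Whittle policy*, the average cost version used in [5].

For the analysis, we add $M$ dummy contents with one state, zero costs and the largest labels. Their index is $0$. Every policy, and the initial cache, can be padded to exactly $M$ contents. Then $W_\beta$ simply caches the $M$ highest priorities. In the lemmas, $K$ includes the dummies. This at most doubles $K$ and affects only constants.

### 3.3 A Lower Bound on the Cost

**Definition 1** (*Charge*). Let $z_i(0)=w_i(a_i(-1),r_i(0))$. For $t\ge1$, let $z_i(t)$ be the point of $B_i(r_i(t))$ nearest to $z_i(t-1)$. Put $Y_i(t)=D_i^{z_i(t)}(r_i(t))$.

The charges do not depend on the policy. Let $Z_t$ be the sum of the $M$ largest charges in slot $t$. The *loss* of a policy in that slot is
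$$\rho_t=Z_t-\sum_ia_i(t)z_i(t)+\sum_i\Big[d_i(a_i(t)-a_i(t-1))^+-Y_i(t)(a_i(t)-a_i(t-1))\Big].$$

**Lemma 2.** For every policy $\pi$ we have $\rho_t\ge0$, and $V^\pi-\mathbb E^\pi\sum_t\beta^t\rho_t$ does not depend on $\pi$. Under $W_\beta$ we have $\rho_t\le4dM$ and
$$V^{W_\beta}-V^*\le\sum_t\beta^t\,\mathbb E\rho_t,\qquad \mathrm{Gap}(W_\beta)\le\limsup_t\mathbb E\rho_t+(1-\beta)dM .$$

*Proof.* See Appendix B.

From now on the policy is $W_\beta$. The triples $x_i(t)=(i,r_i(t),z_i(t))$ are independent Markov chains. We regard them as chains on one countable set $\mathcal X$, with a block diagonal transition matrix $P$. For $x=(i,r,z)$ and $\lambda\in\mathbb R$, define
$$\phi_1^\lambda(x)=(D_i^z(r)-D_i^\lambda(r))^+,\qquad \phi_0^\lambda(x)=(D_i^\lambda(r)-D_i^z(r))^+ .$$
Both lie in $[0,d]$.

**Lemma 3.** Let $n_t(\lambda)$ count the contents that, in slot $t$, are cached with index below $\lambda$ or uncached with index above $\lambda$. For every $\lambda$,
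$$\rho_t\le\sum_i\big(\phi^\lambda_{a_i(t-1)}-\beta P\phi^\lambda_{a_i(t)}\big)(x_i(t))+2d\,n_t(\lambda).$$
Also, $(\phi_0^\lambda-\beta P\phi_0^\lambda)(i,r,z)\ge0$ whenever $w_i(0,r)\le\lambda$.

*Proof.* See Appendix C.

## 4 Performance of the Whittle Index Policy

Assumption 1 is in force throughout this section. A charge does not move when the popularity does not, so $P(x,x)\ge\eta$ for all $x$.

### 4.1 Conditional Occupancy Measures

Let $\bar\mu_t(x)=\sum_i\mathbb P(x_i(t)=x)$. This measure has finite support and mass $K$.

**Lemma 4.** $\|\bar\mu_{t+1}-\bar\mu_t\|\lesssim K/\sqrt{t+1}$.

*Proof.* See Appendix D.

The contents are all different, so their empirical measure need not concentrate. Instead we condition on a rounded version of the admission threshold.

For $x=(i,r,z)$, write $\ell(x)=(w_i(0,r),i)$ and $u(x)=(w_i(1,r),i)$. Add the images of $\bar\mu_t$ under $\ell$ and under $u$. The resulting measure on priorities has mass $2K$. Its atoms have mass at most $2$, because a priority belongs to only one content. Scan its support in increasing order, closing a *cell* as soon as the cell has mass at least $2$. This gives at most $K$ deterministic cells, each of mass at most $4$.

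Let $\theta_t$ be the least element of the cell containing the $M$th highest priority in slot $t$. Let $J_t$ be the set of $x$ for which $\ell(x)$ or $u(x)$ lies in that cell. Then $\bar\mu_t(J_t)\le4$. Put
$$F_t=\{x:\ell(x)\succeq\theta_t\},\qquad H_t=\{x:\ell(x)\prec\theta_t\preceq u(x)\}.$$

**Definition 2** (*Window*). Let $k\ge2$ and $s\ge2(k^2+1)$ be integers such that $L:=(k^2+2)\ln K\le M$. The window $(s,k)$ consists of the slots $s-k^2-1,\dots,s$. Let $\mathcal G$ be the $\sigma$-field generated by the $\theta_t$ in the window. For $t$ in the window, define
$$\mu_t(x)=\sum_i\mathbb P(x_i(t)=x\mid\mathcal G),$$
$$y_t(x)=\sum_i\mathbb P(x_i(t)=x,\ a_i(t)=1\mid\mathcal G),$$
$$y^-_t(x)=\sum_i\mathbb P(x_i(t)=x,\ a_i(t-1)=1\mid\mathcal G).$$
Set $h=\sqrt{L/M}$, $\varepsilon=\sqrt{LM}$ and $\gamma=K/\sqrt{s+1}$.

The $\sigma$-field $\mathcal G$ has at most $e^L$ atoms, and $L\le\varepsilon=hM=L/h\le M$. The measures $y_t$ and $y_t^-$ have mass $M$ and are bounded by $\mu_t$.

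For a state in the support of $\bar\mu_t$ and outside $J_t$, comparing $\ell(x)$ or $u(x)$ with $\theta_t$ is the same as comparing it with the true threshold. Therefore, outside $J_t$,
$$y_t=\mu_t\ \text{ on }F_t,\qquad y_t=y_t^-\ \text{ on }H_t,\qquad y_t=0\ \text{ elsewhere}.\tag{1}$$

**Lemma 5.** Let $t,t'$ lie in the window. Let $f:\mathcal X\to[-1,1]$ and $A\subseteq\mathcal X$ be $\mathcal G$-measurable.

1. $\mathbb E\langle f,\mu_t-\bar\mu_t\rangle\le h\,\mathbb E\langle|f|,\bar\mu_t\rangle+\varepsilon$.
2. $\mathbb E\bar\mu_t(A)\le2\,\mathbb E\mu_t(A)+4L$. Also $\mathbb E\mu_t(J_t)\lesssim\varepsilon$ and $\mathbb E\mu_t(F_t\cup J_t)\lesssim M$.
3. $\mathbb E\|y_t^--y_{t-1}P\|\lesssim\varepsilon$, if $t-1$ also lies in the window.
4. $\mathbb E\|1_A(\mu_t-\mu_{t'})\|+\mathbb E\|1_A(\mu_t-\mu_tP)\|\lesssim\varepsilon+h\,\mathbb E\mu_t(A)+(|t-t'|+1)\gamma$.

*Proof.* See Appendix E.

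### 4.2 Slow Variation of the Cached Measure

Compare the cached measures in two slots. The one with the higher threshold cannot gain excess over the other, apart from the errors in Lemma 5. Since both have the same mass, their distance cannot grow by more than these errors. Laziness gives more, and the following inequality is the key step.

**Lemma 6.** Let $\delta,\delta'$ be finite signed measures of total mass zero, and let $e\ge0$ satisfy $\delta'\le(\delta P)^++e$. With $\alpha=\eta/(1+\eta)$,
$$\|\delta'\|\le(1-2\alpha)\|\delta\|+\alpha\|\delta+\delta'\|+2\|e\| .$$

*Proof.* See Appendix F.

It follows that $\Delta(m,n)=\mathbb E\|y_m-y_n\|$ is an approximate subsolution of a discrete heat equation in the lag $n-m$. It vanishes at lag zero, and so it is small at lag one.

Let $\Delta^*$ be the maximum of $\Delta(m,n)$ over the window, and put $b_s=\sqrt{M\ln K}+K/\sqrt{s+1}$.

**Lemma 7.** For every window $(s,k)$,
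$$\mathbb E\|y_s^--y_sP\|\lesssim\frac{\Delta^*}{k}+k^2b_s,\qquad \mathbb E\rho_s\lesssim d\Big[\frac{\Delta^*}{k}+k^2b_s+(1-\beta)K\Big].$$

*Proof.* See Appendix G.

### 4.3 A Uniform Performance Bound

**Theorem 1.** In the model of Section 2, under Assumption 1, for every $\beta\in(0,1)$ and every initial state,
$$(1-\beta)(V^{W_\beta}-V^*)\lesssim d\Big[M^{5/6}(\ln K)^{1/6}+M^{2/3}K^{1/3}(1-\beta)^{1/6}\Big],$$
$$\mathrm{Gap}(W_\beta)\lesssim d\Big[M^{5/6}(\ln K)^{1/6}+(1-\beta)K\Big].$$
If the chains are finite, every limiting Whittle policy $W$ satisfies
$$\mathrm{Gap}(W)\lesssim d\,M^{5/6}(\ln K)^{1/6}.$$

*Proof.* See Appendix H.

*Remark 1.* For fixed $\eta$ and $d$, the last bound is $o(M)$ whenever $\ln K=o(M)$. This includes Whittle's regime, in which $M/K$ is fixed. The chains and missing costs may change arbitrarily as the system grows. In Whittle's regime, the normalized discounted gap per content also vanishes as $K\to\infty$ and $\beta\uparrow1$, at any relative speed.

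### 4.4 A Sharper Bound under Bounded Exit Times

**Assumption 2.** There is $\tau\ge1$ such that, for every $i$ with $d_i>0$, every $\lambda\in\mathbb R$ and every $r_i(0)$,
$$\mathbb E\min\{t\ge1:\lambda\notin B_i(r_i(t))\}\le\tau .$$

*Remark 2.* Lemma 1 gives $B_i(r)\subseteq[C_i(r)-d_i,\ C_i(r)+\beta d_i]$. Hence two states whose missing costs differ by at least $2d_i>0$ have disjoint bands. Suppose that each chain with $d_i>0$ is finite and irreducible and has two such states. Then Assumption 2 holds for all $\beta$, with $\tau$ the largest mean hitting or return time of these states.

**Theorem 2.** Under Assumptions 1 and 2,
$$\mathrm{Gap}(W_\beta)\lesssim d\big[\tau^2\sqrt{M\ln K}+(1-\beta)K\big].$$
If the chains are finite and the same $\tau$ works for all $\beta$ near $1$, every limiting Whittle policy satisfies $\mathrm{Gap}(W)\lesssim d\tau^2\sqrt{M\ln K}$.

*Proof.* See Appendix I.

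**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all large $M$ there is an instance with $K=14M$ two-state contents, $d=1$, $\eta=1/2$ and $\tau=10$, in which $\mathrm{Gap}(W_\beta)\ge c\sqrt M$ for every $\beta\in[0.9,1)$.

*Proof.* See Appendix J.

## 5 Noncompliance with Assumption 1

One might expect aperiodicity to be enough in place of laziness. It is not, because the time that a marginal content spends in the cache can be deterministic even when its chain is aperiodic. Nothing then damps an imbalance between admissions in odd and even slots, and small fluctuations accumulate to order $M$.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For all large $N$ there is an instance with $M=3N$, $K=72N$, $d=1$ and missing costs at most $3$ such that

1. every popularity follows one of two fixed irreducible aperiodic chains with at most four states, and
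2. $\mathrm{Gap}(W_\beta)\ge cM$ for every $\beta\in[0.9,1)$ and every initial state.

In particular, no limiting Whittle policy is asymptotically optimal on these instances.

*Proof.* See Appendix K.

## 6 Conclusion

For independent, lazy popularities that are unaffected by caching, we proved a performance bound for the Whittle index policy that is uniform over the chains and the missing costs. Without laziness, asymptotic optimality can fail.

Two questions remain. Up to logarithms, the best uniform exponent of $M$ lies between $1/2$ and $5/6$, and we have not determined it. Popularity that responds to caching needs a further idea, since the comparison in Section 4.2 uses the same transition matrix for both actions.

## A Proof of Lemma 1

In Bellman's equation at $(a,r)$, not caching costs $C_i(r)+\beta P_iV_{i,\lambda}(0,\cdot)(r)$, which does not depend on $a$. Caching costs $\lambda+d_i(1-a)+\beta P_iV_{i,\lambda}(1,\cdot)(r)$. The first minus the second is $\Gamma_i^\lambda(r)-d_i(1-a)$. Hence
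$$D_i^\lambda=(\Gamma_i^\lambda)^+-(\Gamma_i^\lambda-d_i)^+=\min\{d_i,(C_i-\lambda+\beta P_iD_i^\lambda)^+\}.$$

As a function of $D_i^\lambda$, the right side is a monotone $\beta$-contraction in the supremum norm. It is also non-increasing and Lipschitz in $\lambda$. So its fixed point is continuous and non-increasing in $\lambda$.

Consequently $\Gamma_i^\lambda(r)$ is continuous and decreases in $\lambda$ at rate at least one. The remaining assertions follow. ∎

## B Proof of Lemma 2

Since $z_i(t)$ lies in the band, $Y_i(t)=\Gamma_i^{z_i(t)}(r_i(t))\in[0,d_i]$. This gives $\rho_t\ge0$.

As a function of $\lambda$, $D_i^\lambda(r)$ equals $d_i$ up to the lower end of $B_i(r)$, and $0$ from the upper end on. Therefore
$$Y_i(t+1)=D_i^{z_i(t)}(r_i(t+1)).\tag{2}$$
Let $\mathbb E_t$ denote expectation given the history through the decision in slot $t$. The definition of $\Gamma$ now gives
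$$C_i(r_i(t))=z_i(t)+Y_i(t)-\beta\,\mathbb E_tY_i(t+1).$$
In particular $|z_i(t)-C_i(r_i(t))|\le d$, so the discounted sums below converge. With $U_t=\sum_ia_i(t-1)Y_i(t)\in[0,dM]$, substitution gives
$$c_t=\Big[\sum_iC_i(r_i(t))-Z_t\Big]+\rho_t-U_t+\beta\,\mathbb E_tU_{t+1}.$$

The bracket does not depend on the policy. The expected discounted sum of the last two terms is $-U_0$, which does not depend on the policy either. Their expected sum over $t<T$ is $\mathbb E[U_T-U_0-(1-\beta)\sum_{t=1}^TU_t]$. These facts prove the identity and both gap bounds.

Finally, a content's index and charge lie in the same band, so they differ by at most $d$. Under $W_\beta$ this gives $Z_t-\sum_ia_i(t)z_i(t)\le2dM$. At most $2M$ contents change status, and each contributes at most $d$. Thus $\rho_t\le4dM$. ∎

## C Proof of Lemma 3

Fix $x=(i,r,z)$ and $a,a'\in\{0,1\}$. Write
$$Y=D_i^z(r),\quad D=D_i^\lambda(r),\quad \Gamma=\Gamma_i^\lambda(r),\quad v=1\{z>\lambda\},\quad g=\Gamma-d_i(1-a).$$
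Monotonicity in $\lambda$ and (2) give
$$\phi_a^\lambda(x)=(a-v)(Y-D),$$
$$\beta P\phi_{a'}^\lambda(x)=(a'-v)\,\beta P_i(D_i^z-D_i^\lambda)(r)=(a'-v)(Y-\Gamma+z-\lambda).$$

If $v=1$, then $\Gamma\ge0$. If $v=0$, then $\Gamma\le d_i$. In both cases $v(\Gamma-D)=(\Gamma-d_i)^+$, and so $aD+v(\Gamma-D)=g^+$. Expanding now gives the identity
$$(v-a')(z-\lambda)+d_i(a'-a)^+-Y(a'-a)=(\phi_a^\lambda-\beta P\phi_{a'}^\lambda)(x)+g^+-a'g .\tag{3}$$
Taking $a=a'=0$ proves the second assertion.

Now sum (3) over the contents, with $a=a_i(t-1)$ and $a'=a_i(t)$. Let $z_{(j)}$ and $w_{(j)}$ be the $j$th largest charge and index. The left side sums to $\rho_t+\Sigma$, where
$$\Sigma=\sum_{j\le M}(\lambda-z_{(j)})^++\sum_{j>M}(z_{(j)}-\lambda)^+ .$$

For a content with index $w$, the number $g=\Gamma_i^\lambda(r)-\Gamma_i^w(r)$ has the sign of $w-\lambda$, and $|g|\le|w-\lambda|+d$. So $g^+-a'g$ vanishes unless the content is counted in $n_t(\lambda)$, in which case it equals $|g|$.

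The counted contents have ranks $j\le M$ with $w_{(j)}<\lambda$, or ranks $j>M$ with $w_{(j)}>\lambda$. Each index is within $d$ of the corresponding charge, so $|w_{(j)}-z_{(j)}|\le d$. The sum of $|w_{(j)}-\lambda|$ over these ranks is therefore at most $\Sigma+d\,n_t(\lambda)$. Cancelling $\Sigma$ completes the proof. ∎

## D Proof of Lemma 4

Write $P=\eta I+(1-\eta)Q$ with $Q$ stochastic. Then $P^t=\sum_jp_t(j)Q^j$, where $p_t$ is the binomial distribution with parameters $t$ and $1-\eta$. We have
$$p_{t+1}(j)-p_t(j)=(1-\eta)(p_t(j-1)-p_t(j)).$$
Since $p_t$ is unimodal, $\sum_j|p_{t+1}(j)-p_t(j)|\le2\max_jp_t(j)\lesssim(t+1)^{-1/2}$. Apply this to $\bar\mu_t=\bar\mu_0P^t$. ∎

## E Proof of Lemma 5

We use the following consequence of Jensen's inequality. If at most $e^L$ random variables $X_j$ satisfy $\mathbb Ee^{qX_j}\le1$ for some $q>0$, then $\mathbb E\max_jX_j\le L/q$.

**Part 1.** Let $f_j$ be the deterministic function that $f$ equals on the $j$th atom of $\mathcal G$. For $0<q\le1$, put
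$$X_j=\sum_if_j(x_i(t))-\langle f_j,\bar\mu_t\rangle-q\langle|f_j|,\bar\mu_t\rangle .$$
Independence and the bound $e^v\le1+v+v^2$ for $|v|\le1$ give $\mathbb Ee^{qX_j}\le1$. Since $\mathbb E\langle f,\mu_t\rangle=\mathbb E\sum_if(x_i(t))$, we obtain
$$\mathbb E\langle f,\mu_t-\bar\mu_t\rangle\le q\,\mathbb E\langle|f|,\bar\mu_t\rangle+L/q .\tag{4}$$
Take $q=h$.

**Part 2.** For the first bound, use (4) with $f=-1_A$ and $q=1/2$. With $f=1_{J_t}$ and $q=1$, it gives $\mathbb E\mu_t(J_t)\le8+L\lesssim\varepsilon$. By (1), $\mu_t(F_t\cup J_t)\le M+\mu_t(J_t)$.

**Part 3.** Take $f=\operatorname{sign}(y_t^--y_{t-1}P)$. Then
$$\mathbb E\|y_t^--y_{t-1}P\|=\mathbb E\sum_ia_i(t-1)\big[f(x_i(t))-Pf(x_i(t-1))\big].$$
Replace $f$ by a fixed $f_j$ and condition on the history through slot $t-1$. The sum then has $M$ independent centred terms, each in an interval of length $2$. By Hoeffding's lemma, its exponential moment at $h$ is at most $e^{h^2M/2}$. The expected maximum over $j$ is thus at most $L/h+hM/2=3\varepsilon/2$.

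**Part 4.** By Lemma 4, $\|\bar\mu_t-\bar\mu_{t'}\|\lesssim|t-t'|\gamma$ and $\|\bar\mu_t-\bar\mu_{t+1}\|\lesssim\gamma$.

With $f=1_A\operatorname{sign}(\mu_t-\mu_{t'})$, the first norm equals
$$\langle f,\mu_t-\bar\mu_t\rangle+\langle f,\bar\mu_t-\bar\mu_{t'}\rangle+\langle-f,\mu_{t'}-\bar\mu_{t'}\rangle .$$
With $f=1_A\operatorname{sign}(\mu_t-\mu_tP)$, the second equals
$$\langle f,\mu_t-\bar\mu_t\rangle+\langle f,\bar\mu_t-\bar\mu_{t+1}\rangle+\langle-Pf,\mu_t-\bar\mu_t\rangle .$$

Apply Part 1 to the outer terms, noting that $\langle|Pf|,\bar\mu_t\rangle\le\bar\mu_{t+1}(A)$. Both expectations are $\lesssim\varepsilon+h\,\mathbb E\bar\mu_t(A)+(|t-t'|+1)\gamma$. Part 2 finishes the proof. ∎

## F Proof of Lemma 6

Let $B=\{x:\delta'(x)>0,\ (\delta P)(x)>0\}$ and $m=\|\delta'\|/2-\|e\|$. The positive part of $\delta'$ has mass $\|\delta'\|/2$. We have $\delta'\le\delta P+e$ on $B$, and $\delta'\le e$ outside $B$. Hence
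$$\delta'(B)\ge m,\qquad(\delta P)(B)\ge m .$$

A signed measure of total mass zero gives any set at most half its norm. Writing $P=\eta I+(1-\eta)Q$, we get
$$m\le(1-\eta)(\delta Q)(B)+\eta(\delta+\delta')(B)-\eta\,\delta'(B)\le\tfrac{1-\eta}2\|\delta\|+\tfrac\eta2\|\delta+\delta'\|-\eta m .$$
Rearrange, using $(1-\eta)/(1+\eta)=1-2\alpha$. ∎

## G Proof of Lemma 7

**(a) Comparing two slots.** Let $m,n$ be slots of the window other than its first. Define
$$e_{mn}=|y_m^--y_{m-1}P|+|y_n^--y_{n-1}P|+1_{F_n\cup J_n}|\mu_m-\mu_n|+1_{J_m}\mu_m+1_{J_n}\mu_n .$$
We claim that, on the event $\theta_m\succeq\theta_n$,
$$y_m-y_n\le\big((y_{m-1}-y_{n-1})P\big)^++e_{mn}.\tag{5}$$
We check this at each $x$, using (1).

- If $x\in J_m\cup J_n$, the left side is at most $\mu_m(x)\le e_{mn}(x)$.
- If $x\in F_n\setminus J_n$, then $y_n(x)=\mu_n(x)$. The left side is at most $|\mu_m-\mu_n|(x)$.
- Otherwise $\ell(x)\prec\theta_n\preceq\theta_m$. If $u(x)\prec\theta_m$, then $y_m(x)=0$. If not, then $x\in H_m\cap H_n$, and the left side equals $(y_m^--y_n^-)(x)$.

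In each case (5) holds. On the complementary event it holds with $m$ and $n$ exchanged.

All the $y_t$ have mass $M$. So Lemma 6 applies to $\delta=y_{m-1}-y_{n-1}$ and $\delta'=y_m-y_n$, or to their negatives. Moreover,
$$\delta+\delta'=(y_{m-1}-y_n)+(y_m-y_{n-1}).$$
For $0<n-m<k$, Lemma 5 gives $\mathbb E\|e_{mn}\|+\mathbb E\|e_{nm}\|\lesssim\varepsilon+k\gamma\lesssim kb_s$. Therefore
$$\Delta(m,n)\le(1-2\alpha)\Delta(m-1,n-1)+\alpha\Delta(m-1,n)+\alpha\Delta(m,n-1)+c_\eta kb_s .\tag{6}$$

**(b) Solving the recursion.** Start a random walk at $(s-1,s)$, with the three moves and probabilities shown in (6). Stop it when the lag $n-m$ reaches $0$ or $k$, or after $k^2$ steps. It stays in the window, and (6) applies at every position before it stops.

The lag starts at $1$ and moves up or down with probability $\alpha$ each. It reaches $k$ before $0$ with probability $1/k$. Its mean time to reach $\{0,k\}$ is $(k-1)/(2\alpha)$. By Markov's inequality, the walk stops at a nonzero lag with probability at most $1/k+1/(2\alpha k)$.

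Since $\Delta$ vanishes at lag zero, iterating (6) along the walk gives
$$\Delta(s-1,s)\le\Big(1+\frac1{2\alpha}\Big)\frac{\Delta^*}k+\frac{k}{2\alpha}\,c_\eta kb_s .$$
Also $\|y_s^--y_sP\|\le\|y_s^--y_{s-1}P\|+\|y_{s-1}-y_s\|$. With Lemma 5(3), this proves the first assertion.

**(c) Bounding the loss.** Apply Lemma 3 with $\lambda$ equal to the first coordinate of $\theta_s$, which is $\mathcal G$-measurable. No cached content has index below $\lambda$. An uncached content with index above $\lambda$ has its priority between $\theta_s$ and the true threshold, so its state lies in $J_s$. Thus $\mathbb En_s(\lambda)\le\mathbb E\mu_s(J_s)\lesssim\varepsilon$.

Put $f=(\phi_0^\lambda-\beta P\phi_0^\lambda)/d$, which takes values in $[-1,1]$. Given $\mathcal G$, the sum in Lemma 3 has expectation
$$\langle\phi_1^\lambda-\phi_0^\lambda,\ y_s^--\beta y_sP\rangle+d\langle f,\mu_s\rangle .$$
The first term is at most $d\|y_s^--y_sP\|+(1-\beta)dM$.

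For the second term, Lemma 4 gives
$$\langle f,\bar\mu_s\rangle=\langle\phi_0^\lambda/d,\ \bar\mu_s-\beta\bar\mu_{s+1}\rangle\lesssim\gamma+(1-\beta)K .$$
By Lemma 3, $f\ge0$ outside $F_s$, so $|f|\le f+2\cdot1_{F_s}$. Parts 1 and 2 of Lemma 5 now yield
$$\mathbb E\langle f,\mu_s\rangle\le(1+h)\,\mathbb E\langle f,\bar\mu_s\rangle+2h\,\mathbb E\bar\mu_s(F_s)+\varepsilon\lesssim\gamma+(1-\beta)K+\varepsilon .$$
Together with (b), these bounds prove the second assertion. ∎

## H Proof of Theorem 1

Fix $s$ and let $k=\lfloor(M/b_s)^{1/3}\rfloor$.

If $k<2$, then $M<8b_s$, and Lemma 2 gives $\rho_s\le4dM\le8dM^{2/3}b_s^{1/3}$.

If $k\ge2$, then $k^6\le M^2/b_s^2\le\min\{M/\ln K,\ s+1\}$. Hence $(k^2+2)\ln K\le M$ and $s\ge2(k^2+1)$, so $(s,k)$ is a window. Lemma 7 with $\Delta^*\le2M$ gives $\mathbb E\rho_s\lesssim d[M^{2/3}b_s^{1/3}+(1-\beta)K]$.

Using $\rho_s\le4dM$ once more, we obtain in both cases
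$$\mathbb E\rho_s\lesssim d\Big[M^{5/6}(\ln K)^{1/6}+\frac{M^{2/3}K^{1/3}}{(s+1)^{1/6}}+\min\{M,(1-\beta)K\}\Big].$$

Letting $s\to\infty$ and applying Lemma 2 proves the average cost bound. For a limiting policy, let $\beta\uparrow1$ along its defining sequence.

For the discounted bound, splitting the sum at $s=1/(1-\beta)$ gives $(1-\beta)\sum_s\beta^s(s+1)^{-1/6}\lesssim(1-\beta)^{1/6}$. Also $\min\{M,(1-\beta)K\}\le M^{2/3}K^{1/3}(1-\beta)^{1/3}$. Apply Lemma 2 again. ∎

## I Proof of Theorem 2

Let $A_t=\{(i,r,z):(z,i)\succeq\theta_t\}$ and
$$S_t=\mathbb E\,\#\{i:a_i(t)\ne1_{A_t}(x_i(t))\}\le K .$$
This number does not depend on a choice of window. In any window containing $t$, put $\sigma_t=y_t-1_{A_t}\mu_t$. Then $S_t=\mathbb E\|\sigma_t\|$ and $\mathbb E\mu_t(A_t)\le M+S_t$.

**(a) Bounding $\Delta^*$.** The sets $A_m$ and $A_n$ are nested, and $y_m,y_n$ have equal mass. Hence
$$\|1_{A_m}\mu_m-1_{A_n}\mu_m\|=|\mu_m(A_m)-\mu_m(A_n)|\le\|\sigma_m\|+\|y_n-1_{A_n}\mu_m\| .$$
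By the triangle inequality,
$$\|y_m-y_n\|\le2\big(\|\sigma_m\|+\|\sigma_n\|+\|1_{A_n}(\mu_m-\mu_n)\|\big).$$
Lemma 5(4) now gives, with the maximum taken over the window,
$$\Delta^*\lesssim\max_tS_t+k^2b_s .\tag{7}$$

**(b) Bounding $S_s$.** Write $A=A_s$ and $H=H_s$. Every state in $F_s$ lies in $A$, and no state outside $F_s\cup H$ does. So (1) implies
$$\|\sigma_s-1_H(y_s^--1_A\mu_s)\|\le\mu_s(J_s).$$

A transition into a state of $H$ does not change membership of $A$, because the charge is projected onto a band that straddles $\theta_s$. Thus $1_H\cdot((1_A\mu_s)P)=1_H1_A\cdot(\mu_sP)$. With $P_H(x,x')=P(x,x')1_H(x')$, it follows that
$$\|\sigma_s-\sigma_sP_H\|\le\|y_s^--y_sP\|+\|1_A(\mu_s-\mu_sP)\|+\mu_s(J_s).$$

If $(i,r,z)\in H$, then $d_i>0$ and the first coordinate of $\theta_s$ lies in $B_i(r)$. For every value of $\theta_s$, Assumption 2 therefore bounds the row sums of $\sum_{j\ge0}P_H^j$ by $\tau$. Since $\sigma_s=\sum_{j\ge0}(\sigma_s-\sigma_sP_H)P_H^j$, we get $\|\sigma_s\|\le\tau\|\sigma_s-\sigma_sP_H\|$. Lemmas 5 and 7, together with (7), give
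$$S_s\lesssim\tau\Big[\Big(\frac1k+h\Big)\max_tS_t+k^2b_s\Big].$$

**(c) Closing the estimate.** Fix $k$ and let $s\to\infty$. Put $S=\limsup_sS_s$ and $b=\sqrt{M\ln K}$. Provided $h\le1$, we obtain
$$S\le c_1\tau\big[(1/k+h)S+k^2b\big]$$
for some $c_1\ge1$ depending only on $\eta$. Choose $k=\lceil4c_1\tau\rceil$.

If $h\le1/k$, then $S\le2c_1\tau k^2b$. Lemma 7 and (7) give $\limsup_s\mathbb E\rho_s\lesssim d[\tau^2b+(1-\beta)K]$.

If $h>1/k$, then $M<k^2(k^2+2)\ln K$, so $M\lesssim\tau^2b$. The same bound then follows from $\rho_s\le4dM$.

Lemma 2 proves the first assertion. The second follows by letting $\beta\uparrow1$. ∎

## J Proof of Theorem 3

Here and in Appendix K we use $2N$ *flash* contents. In each slot, each of them is independently on or off with probability $1/2$. Its missing cost is $3$ when on and $0$ when off, and its caching cost is $0$. Its index therefore equals its missing cost.

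Let $\xi_t$ be $N$ minus the number of flash contents that are on. For $t\ge1$, these variables are independent and symmetric, with variance $N/2$.

Take $M=N$ and add $12N$ *ordinary* contents with states $0,1$, caching cost $1$, and
$$P_i(0,1)=\tfrac1{10},\qquad P_i(1,0)=\tfrac12,\qquad C_i(0)=0,\qquad C_i(1)=\tfrac23 .$$
At $\lambda=w_i(a,r)$ we have $D_i^\lambda(r)=1-a$ and $\lambda=C_i(r)-(1-a)+\beta P_iD_i^\lambda(r)$. Thus, for $\beta\ge0.9$,
$$w_i(1,0)\le\tfrac1{10}<\tfrac\beta2-\tfrac13\le w_i(0,1)\le w_i(1,1)<3 .$$
The two bands are disjoint, so Assumption 2 holds with $\tau=10$.

The stationary probability of state $1$ is $1/6$. By Hoeffding's inequality, for large $t$ at least $N$ ordinary contents are in state $1$, except with probability $e^{-\Omega(N)}$. On this event, $W_\beta$ caches exactly $\xi_t^+$ ordinary contents, all in state $1$.

Let $R_t$ count the ordinary contents that were cached in slot $t-1$ and are in state $1$ in slot $t$. It is independent of $\xi_t$, and $\mathbb ER_t\le\frac12\mathbb E\xi_t^+$. On the above event, the number of ordinary fetches is at least $\xi_t^+-R_t1\{\xi_t>0\}$. This quantity has mean at least $\frac34\mathbb E\xi_t^+$.

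Compare $W_\beta$ with the policy that caches the same flash contents and nothing else. The extra cost of $W_\beta$ per slot is at least
$$\big(\tfrac34-\tfrac23\big)\mathbb E\xi_t^+-O(Ne^{-\Omega(N)}).$$
Since $\mathbb E\xi_t^+=\Theta(\sqrt N)$, the theorem follows. ∎

## K Proof of Theorem 4

Take $M=3N$, the $2N$ flash contents of Appendix J, and $70N$ ordinary contents with caching cost $1$ and states $\mathsf o,\mathsf g,\mathsf b,\mathsf e$. From $\mathsf o$, the chain moves to $\mathsf g$ with probability $1/50$, moves to $\mathsf b$ with probability $9/50$, and otherwise stays. From $\mathsf g$ and $\mathsf b$ it moves to $\mathsf e$, and from $\mathsf e$ to $\mathsf o$. The missing costs are
$$C(\mathsf o)=0,\qquad C(\mathsf g)=C(\mathsf e)=1,\qquad C(\mathsf b)=\tfrac12 .$$
The chain is irreducible and aperiodic. The stationary probabilities of $\mathsf g$ and $\mathsf b$ are $1/70$ and $9/70$.

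**(a) Indices.** As in Appendix J, $w(1,\mathsf o)\le1/5$, and all ordinary indices are at most $2$. For $\lambda\in[1/5,1]$, we therefore have
$$D^\lambda(\mathsf o)=0,\qquad \Gamma^\lambda(\mathsf e)=1-\lambda,\qquad \Gamma^\lambda(r)=C(r)-\lambda+\beta(1-\lambda)\quad(r=\mathsf g,\mathsf b).$$
For $\beta\ge0.9$, this gives
$$w(1,\mathsf e)=1>w(0,\mathsf g)=\frac\beta{1+\beta}>w(0,\mathsf b)=\frac{\beta-1/2}{1+\beta}>\frac15\ge\max\{w(1,\mathsf o),w(0,\mathsf e)\}.$$

**(b) Oscillation.** For large $t$, at least $3N$ contents are in $\{\mathsf g,\mathsf b\}$ in each of the slots $t-1$ and $t$, except with probability $e^{-\Omega(N)}$. We work on this event. Its complement contributes only exponentially small errors to the expectations below.

No content in state $\mathsf o$ is then cached in slot $t-1$. In slot $t$, the policy first takes the flash contents that are on. It then takes the previously cached contents now in $\mathsf e$, then those in $\mathsf g$, and then those in $\mathsf b$.

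Let $n_t$ be the number of cached contents in $\{\mathsf g,\mathsf b\}$, and put $v_t=n_t/N-1$. Then
$$n_t=(2N+\xi_t-n_{t-1})^+,\qquad v_t=\max\{-1,\ \xi_t/N-v_{t-1}\}.$$

Fix a smooth even function $f$, supported in $[-1,1]$, with $f''(0)=1$. Then $f(v_t)=f(v_{t-1}-\xi_t/N)$. Since $\xi_t$ is independent of $v_{t-1}$, Taylor's theorem gives
$$\mathbb Ef(v_t)-\mathbb Ef(v_{t-1})=\frac{\mathbb Ef''(v_{t-1})}{4N}+O(N^{-3/2}).$$
The left side telescopes, so the long run averages of $\mathbb Ef''(v_t)$ are $O(N^{-1/2})$. But $f''(v)\ge1-\|f'''\|_\infty|v|$. Hence, for large $N$,
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|v_t|\ge c_0:=\frac1{2\|f'''\|_\infty}.$$

Also $n_{t-1}\le2N+\xi_{t-1}$, so $n_t+n_{t-1}\le2N+\max\{\xi_t,\xi_{t-1}\}$. The long run averages of $\mathbb Ev_t$ are therefore at most $O(N^{-1/2})$.

**(c) Costs.** We measure savings relative to never caching an ordinary content. Let $G_t$ be the number of contents in state $\mathsf g$. For large $t$, $\mathbb E|G_t-N|=O(\sqrt N)$.

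Within a slot, fetching a content in state $\mathsf g$ saves $0$, fetching one in state $\mathsf b$ saves $-1/2$, and retaining one in state $\mathsf e$ saves $1$. So in slot $t$ the policy $W_\beta$ saves at most
$$n_{t-1}-\tfrac12(n_t-G_t)^+\le N\Big(1+v_{t-1}-\tfrac14v_t-\tfrac14|v_t|\Big)+\tfrac12|G_t-N| .$$
By (b), its long run average saving is at most $N-c_0N/4+O(\sqrt N)$.

Now consider the policy that uses the same order but fetches ordinary contents only in state $\mathsf g$. In slot $t$, the number of contents that it refuses or evicts for lack of space is at most
$$X_t=(G_t+G_{t-1}-2N-\xi_t)^+ .$$
For large $t$, $\mathbb EX_t=O(\sqrt N)$. This policy saves at least $G_{t-1}-X_{t-1}-X_t$ in slot $t$, which has mean $N-O(\sqrt N)$.

Both policies cache every flash content that is on. Hence $\mathrm{Gap}(W_\beta)\ge c_0N/4-O(\sqrt N)$. ∎
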